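\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\avg}{avg}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathcal N}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{From Spectral Gap to Transport Cost: How Much Dirichlet Energy Hypergraph Neural Reaction--Diffusion Can Keep on Gaussian Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hypergraph Neural Reaction--Diffusion (HNRD) keeps its Dirichlet energy asymptotically between $\lambda_2\tau/2$ and $\lambda_{\max}\tau/2$, where $\tau$ is a learnable level. The lower end of this window vanishes with the spectral gap $\lambda_2$. This paper asks how far attention can raise it, for the continuous-time model with unit hyperedge weights and standard Gaussian inputs. On every connected hypergraph, the normalized energy that can be held at all depths is at most a multiple of the harmonic mean of the nonzero Laplacian eigenvalues. The multiple depends only on the attention floor and the failure probability. We then consider blow-ups of bounded-degree regular graphs on $M$ vertices whose edges lie in triangles. Their critical hyperedge size has order $w^2$, where $w$ is the expected congestion needed to route white noise on the base graph. Below this order, with high probability, no attention keeps a non-vanishing energy evenly spread over hyperedges and feature directions. Above it, an input-dependent attention does so, and the energy converges to the upper end $\lambda_{\max}\tau/2$. On tori with fixed feature width, the critical size has order $M$ in one dimension, $(\log M)^{3/2}$ in two, and $\log M$ in three or more. An input-independent ReLU score of the original architecture, at a size-dependent temperature, achieves the same with hyperedges larger by a factor $\log^2M$. It needs no extra factor on rings, or with one channel in dimension at least three.
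\end{abstract}

\section{Introduction}
Deep propagation on a graph or hypergraph tends to make neighboring representations equal. This effect, called oversmoothing, is commonly measured by the decay of the Dirichlet energy. Zhou et al.~\cite{hnrd} showed that diffusion with incidence-level attention always causes this decay, and introduced Hypergraph Neural Reaction--Diffusion (HNRD) to stop it. Their reaction term steers the squared norm of the centered representation to a level $\tau$. By their Theorem~8, the energy then lies asymptotically between $\lambda_2\tau/2$ and $\lambda_{\max}\tau/2$.

This window is wide. On a $D$-dimensional mesh with $M$ cells, $\lambda_2$ has order $M^{-2/D}$, so the lower end describes a representation that is almost constant on most hyperedges. The bound also makes no use of attention, since every centered representation of squared norm $\tau$ satisfies it. It is therefore natural to ask whether a suitable attention gives, for typical inputs, an energy floor that does not depend on the size of the hypergraph.

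Two features of HNRD decide the answer. The reaction multiplies all centered modes by the same scalar, so it amplifies smooth noise as much as it amplifies the signal. The diffusion is conservative, so it can remove smooth noise only by carrying it across the hypergraph. High energy means fast dissipation, which leaves little flux for this task. Whether the energy can stay high is thus a transport problem.

We solve this problem, up to the order of the critical hyperedge size, on a family of hypergraphs that includes lattices of every dimension. The positive results use higher-order structure. Differences among the nodes of a large hyperedge act as a reservoir, and attention can draw on it to move features at a speed that does not shrink with the gradient.

All results concern the continuous-time equation with unit hyperedge weights and standard Gaussian inputs. We prove the following.
\begin{itemize}
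\item On any connected hypergraph, the factor $\lambda_2$ in an all-depth guarantee can be improved at most to the harmonic mean of the nonzero spectrum, up to a factor depending on the attention floor and the failure probability (Theorem~\ref{thm:barrier}).
\item On blow-ups of bounded-degree regular graphs whose edges lie in triangles, an evenly spread energy floor is impossible for hyperedge sizes of smaller order than an explicit quantity $w^2$. For sizes of larger order, input-dependent attention attains the maximal energy (Theorem~\ref{thm:threshold}). We evaluate $w$ on tori (Theorem~\ref{thm:tori}).
\item On the same family, the weight-tied attention of~\cite{hnrd}, with a fixed score that favors the hyperedge of greatest disagreement, reaches this threshold within a factor $\log^2M$ (Theorem~\ref{thm:mlp}). On rings of fixed feature width it is optimal in order among all attention mechanisms, even if the energy need not be evenly spread (Corollary~\ref{cor:ring}).
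\end{itemize}

\section{Related Work}
\subsection{Attention, Normalization, and Oversmoothing}
Exponential oversmoothing was established for graph convolution in~\cite{oono} and for attention in~\cite{wu}. The diffusion considered here comes from~\cite{hnd}. The HNRD reaction rescales the centered features, much as PairNorm does~\cite{pairnorm}. Scholkemper et al.~\cite{scholkemper} showed that batch-normalized linear networks avoid complete collapse but converge to leading eigenvectors of a fixed propagation operator. Zhang et al.~\cite{zhang} argued that a nonzero energy is weak evidence against oversmoothing. Di Giovanni et al.~\cite{digiovanni} obtained high-frequency limits from repulsive channel mixing. In our setting the operator adapts to the state, every diffusion coefficient is positive, and there is no channel mixing. The closest bound that we know of in this setting is Theorem~8 of~\cite{hnrd}.

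\subsection{Transport of Noise and Total Variation Flows}
Bounding a negative Sobolev norm by the available flux is a familiar argument in fluid mixing~\cite{lin}. Comparing the noise in a set with the size of its boundary is the Imry--Ma argument~\cite{imry}. The planar exponent $3/4$ is due to Leighton and Shor~\cite{leighton}. We use the form stated by Ding and Wirth~\cite{ding}, who credit the proof to Talagrand.

Our attention approximates the gradient flow of a maximum-type energy, similar to that of~\cite{bobkov}. On local averages it acts like a hypergraph total variation flow~\cite{hein}. Finite extinction of such flows is classical, with time bounds in terms of a coercivity constant~\cite{bungert}. We need a much shorter time for random data, and obtain it by combining contractivity with Talagrand's comparison theorem. Faster consensus from random data has also been studied for linear edge averaging~\cite{elboim}.

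\section{Preliminaries}
\subsection{Hypergraph Neural Reaction--Diffusion}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected hypergraph with $n$ nodes, degrees $d_v$, and unit weights. We write $|\cdot|$ for the Euclidean norm of a row, $\|\cdot\|$ for the Frobenius norm, and $\|\cdot\|_\infty$ for the largest row norm. The gradient of $X\in\R^{n\times d}$ is
\[
(GX)(e,v)=\frac{X_v}{\sqrt{d_v}}-\frac1{|e|}\sum_{u\in e}\frac{X_u}{\sqrt{d_u}},\qquad v\in e .
\]
The Laplacian $L=G^\top G$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n=\lambda_{\max}\le1$ and pseudoinverse $L^+$. Let $Z$ be the component of $X$ orthogonal to $\ker L$, and put $s=\|Z\|^2$. The Dirichlet energy and the \emph{normalized energy} are
\[
\mathcal E_\phi=\tfrac12\ip{Z}{LZ},\qquad \Lambda=2\mathcal E_\phi/s\in[\lambda_2,\lambda_{\max}].
\]

Fix $\varepsilon\in(0,1)$ and $\tau>0$. The HNRD equation~\cite{hnrd} is
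\begin{equation}\label{eq:hnrd}
\dot X=-BX+\big[R+\tanh(\tau-s)\big]Z,\qquad B=G^\top AG,\qquad R=\ip{Z}{BZ}/s .
\end{equation}
The matrix $A$ is diagonal, with entries
\begin{equation}\label{eq:att}
a_{e,v}=\frac{\varepsilon}{d_v}+(1-\varepsilon)\frac{\exp r_{e,v}}{\sum_{e'\ni v}\exp r_{e',v}},\qquad
r_{e,v}=\operatorname{LeakyReLU}\big(\operatorname{MLP}(X_v,X_e)\big),
\end{equation}
where we take $X_e$ to be the mean of the rows in $e$. Our impossibility results cover a larger class.

\begin{definition}
A diagonal matrix $A$ is \emph{admissible} if $a_{e,v}\ge\varepsilon/d_v$ and $\sum_{e\ni v}a_{e,v}=1$. A \emph{schedule} is a measurable path $A(t)$ of admissible matrices. It may depend on the entire input $X_0$.
\end{definition}

Every MLP in~\eqref{eq:att}, including one trained on $X_0$, produces a schedule. Put $a_{\min}=\varepsilon/\max_vd_v$. Given a schedule and $Z_0\ne0$, let $y$ solve $\dot y=-By$ with $y(0)=Z_0$. The reaction is a scalar multiple of $Z$, so
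\begin{equation}\label{eq:rescale}
Z=\sqrt s\,\frac{y}{\|y\|},\qquad \frac{d}{dt}\|y\|=-R\|y\|,\qquad a_{\min}\Lambda\le R\le\Lambda .
\end{equation}
In particular, $y\to0$ exponentially. As in~\cite[Theorem~7]{hnrd}, $\dot s=2s\tanh(\tau-s)$, so $s$ moves monotonically from $s(0)$ to $\tau$.

\subsection{Gaussian Inequalities}
A \emph{Gaussian input} has independent standard normal entries. Let $g$ be a standard Gaussian vector in a Euclidean space and $\N$ a nonzero seminorm. We use three known facts, in which $C$ is absolute.
\begin{itemize}
\item[(G1)] If $f$ is $\sigma$-Lipschitz, then $\mathbb P(|f(g)-\E f(g)|>t)\le2e^{-t^2/2\sigma^2}$ (Gaussian concentration).
\item[(G2)] If a centered random vector $Y$ satisfies $\mathbb P(|\ip Y\zeta|>t)\le2e^{-t^2/2\sigma^2}$ for all unit $\zeta$ and $t>0$, then $\E\N(Y)\le C\sigma\,\E\N(g)$ (Talagrand's comparison theorem, see~\cite[Section~8.6]{vershynin}).
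\item[(G3)] $\mathbb P(\N(g)\le t\,\E\N(g))\le Ct$ for all $t>0$~\cite{latala}.
\end{itemize}

\section{A Transport View of Energy Preservation}
We begin with an obstruction that holds on every hypergraph. Define
\[
H=\frac{\ip{Z_0}{L^+Z_0}}{\|Z_0\|^2},\qquad \rho=\frac1{n-1}\sum_{i=2}^n\frac1{\lambda_i}.
\]
Thus $1/\rho$ is the harmonic mean of the nonzero spectrum.

\begin{theorem}\label{thm:barrier}
For every connected hypergraph with unit weights, every input with $Z_0\ne0$, and every schedule, the set
\[
\Big\{t\ge0:\ \Lambda(t)\le\frac4{a_{\min}H}\Big\}
\]
has Lebesgue measure at least $H/2$. For a Gaussian input and any $\theta>0$, we have $H\ge\theta\rho$ with probability at least $1-5\sqrt\theta$.
\end{theorem}

Appendix~\ref{app:barrier} contains the proof. When $a_{\min}$ is fixed and $\rho$ is large, the representation must pass through a long smooth phase, whatever the attention. The theorem does not exclude a later recovery. It limits guarantees that hold at every depth, as $\Lambda\ge\lambda_2$ does.

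The harmonic mean can be close to $1$ while $\lambda_2$ is tiny. Attention fixed in advance cannot use this room. In that case $y$ almost surely aligns with the lowest nonzero eigenspace of $B\preceq L$, so $\limsup_t\Lambda\le\lambda_2/a_{\min}$. We next show what adaptive attention can do.

\section{The Critical Hyperedge Size}
Let $\Gamma$ be a connected simple $\Delta$-regular graph on $M$ vertices in which every edge lies in a triangle. Its \emph{blow-up} $\mathcal G(\Gamma,q)$ has a class $C_i$ of $q\ge2$ nodes for each vertex $i$, and a hyperedge $C_i\cup C_j$ for each edge $ij$. It has $n=qM$ nodes of degree $\Delta$ and hyperedges of size $2q$. The Laplacian $L$ is the identity on signals with zero class sums. On class-constant signals it acts as $L_\Gamma/(2\Delta)$, where $L_\Gamma$ is the combinatorial Laplacian. Hence $\lambda_{\max}=1$, and $\lambda_2$ does not depend on $q$.

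For $z\in\R^{M\times d}$ with $\sum_iz_i=0$, put $\TV(z)=\sum_{ij\in E(\Gamma)}|z_i-z_j|$ and
\begin{equation}\label{eq:flow}
\|z\|_*=\sup_{\TV(\zeta)\le1}\ip z\zeta
=\min\Big\{\max_{ij}|F_{ij}|:\ F_{ij}=-F_{ji},\ \sum_{j\sim i}F_{ij}=z_i\Big\}.
\end{equation}
The equality is finite-dimensional duality. From now on, $\tilde g$ is a standard Gaussian $M\times d$ matrix and $g$ is $\tilde g$ with its mean row subtracted. The \emph{transport cost} is
\[
w=w_d(\Gamma)=\E\|g\|_* .
\]

A large total energy may sit on a few hyperedges or in one feature direction while everything else collapses. To exclude this, we use the local $d\times d$ matrices $T_e=\sum_{v\in e}(GX)(e,v)^\top(GX)(e,v)$.

\begin{definition}
A trajectory is \emph{$K$-uniform} if
\[
K^{-1}I\preceq\frac{d\,|\mathcal E|}{s(t)}\,T_e(t)\preceq KI\qquad\text{for all }e\in\mathcal E,\ t\ge0 .
\]
It is \emph{$\delta$-retentive} if it is $(1+\delta)$-uniform, $Z(t)/\|Z(t)\|$ stays within $\delta$ of its initial value, and $\mathcal E_\phi(X(t))\to\lambda_{\max}\tau/2$.
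\end{definition}

Taking traces shows that a $K$-uniform trajectory has $\Lambda\ge1/K$ at all depths. A retentive trajectory also attains the upper bound in~\cite[Theorem~8]{hnrd}.

\subsection{The Threshold}
We fix $\Delta$, $\varepsilon$ and $\tau$, and consider sequences of triples $(\Gamma,q,d)$ with Gaussian inputs. ``With high probability'' (w.h.p.) means with probability tending to one along the sequence.

\begin{theorem}\label{thm:threshold}
Fix $K\ge1$ and $\delta>0$, and consider~\eqref{eq:hnrd} on $\mathcal G(\Gamma,q)$.
\begin{enumerate}
\item[(i)] If $q/w^2\to0$, then w.h.p.\ no schedule makes the trajectory $K$-uniform.
\item[(ii)] If $q/w^2\to\infty$, then w.h.p.\ some schedule makes it $\delta$-retentive.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:threshold}. Since $\lambda_2$ is the same on both sides of the threshold, the spectral gap cannot detect it.

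For $m\ge5$, let the \emph{$D$-torus} be $\mathbb Z_m^D$ with edges between vertices at $\ell^1$ distance one or two, so that $M=m^D$. We call the $1$-torus the \emph{ring}.

\begin{theorem}\label{thm:tori}
On the $D$-torus with $D$ fixed,
\[
w^2\asymp\begin{cases}dM,&D=1,\\ (\log M)^{3/2},&D=2\text{ and }d\text{ fixed},\\ d+\log M,&D\ge3.\end{cases}
\]
\end{theorem}

Appendix~\ref{app:tori} proves this, deriving the planar case from~\cite{ding}. A size of order $d+\log M$ is what concentration requires to make the input itself uniform. In dimension at least three, unlimited depth costs nothing more. In dimensions one and two it requires hyperedges of strictly larger order.

\subsection{Realization by Weight-Tied Attention}
The schedule in Theorem~\ref{thm:threshold} solves a global routing problem for each input. A local rule fixed in advance does nearly as well.

For $\beta\ge1$, let $\varphi$ be a piecewise linear interpolant of $t^2$ on $[-\beta,\beta]$, with a knot at $0$ and mesh at most $1/(\beta\sqrt d)$, extended linearly. Put $f(\xi)=\sum_{c=1}^d\varphi(\xi_c)$ and
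\begin{equation}\label{eq:score}
r_{e,v}=\beta f(X_v-X_e).
\end{equation}
This is a ReLU network with one hidden layer. Its output is nonnegative, so it has the form~\eqref{eq:att}. It approximates $\beta|X_v-X_e|^2$, so each node attends to the hyperedge with which it disagrees most.

\begin{theorem}\label{thm:mlp}
Fix $\delta>0$ and assume one of the following:
\begin{enumerate}
\item[(a)] $q/(w\log M)^2\to\infty$;
\item[(b)] $q/w^2\to\infty$ and $\Gamma$ is the ring;
\item[(c)] $q/w^2\to\infty$, $d=1$, and $\Gamma$ is the $D$-torus with $D\ge3$.
\end{enumerate}
Then there is $\beta_0$, depending on $(\Gamma,q,d,\varepsilon,\tau,\delta)$ but not on the input, such that for any choice of $\beta\ge\beta_0$, HNRD on $\mathcal G(\Gamma,q)$ with the score~\eqref{eq:score} is $\delta$-retentive w.h.p.
\end{theorem}

Appendix~\ref{app:mlp} gives the proof. As $\beta\to\infty$, the diffusion becomes the gradient flow of an even convex function. Its solution is then an odd Lipschitz function of the input, so (G2) keeps the class means about as cheap to route as white noise. This forces them to vanish before the reservoir decays.

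On rings, the two sides meet without any uniformity requirement.

\begin{corollary}\label{cor:ring}
Let the inputs be Gaussian, with $d$ and $\delta>0$ fixed.
\begin{enumerate}
\item[(i)] On blow-ups of the ring with $q/M\to0$, w.h.p.\ every schedule has $\inf_t\Lambda(t)\le\delta$. The same holds on any sequence of connected bounded-degree hypergraphs with unit weights and $n\lambda_2\to0$.
\item[(ii)] On blow-ups of the ring with $q/M\to\infty$, the score~\eqref{eq:score} with $\beta$ large enough gives, w.h.p., $\inf_t\Lambda(t)\ge1-\delta$ and $\Lambda(t)\to1$. Here $n\lambda_2\asymp q/M$ may diverge arbitrarily slowly.
\end{enumerate}
\end{corollary}

See Appendix~\ref{app:ring}. Thus, for bounded degree, $1/n$ is the critical order of the spectral gap at which a size-independent energy floor first becomes possible.

\section{Conclusion}
For Gaussian inputs, the energy that continuous-time HNRD can hold at all depths is limited by the cost of transporting noise. On the blow-ups studied here, this cost determines the order of the critical hyperedge size, and the original attention architecture reaches that order within a factor $\log^2M$. Several questions remain. We do not know whether this factor is needed in dimension two. We give no quantitative bound on $\beta_0$, and we do not treat the Euler layer with a fixed step size. The results concern what attention can preserve, and make no claim about training or predictive accuracy.

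\begin{thebibliography}{99}
\bibitem{hnrd} Z. Zhou, M. Zhou, Y. Chen, D. Zhao, X. Qi, and G. Yan, ``From diffusion to reaction-diffusion: A dynamical-systems view of oversmoothing in hypergraph neural networks,'' arXiv:2607.15773, 2026.
\bibitem{oono} K. Oono and T. Suzuki, ``Graph neural networks exponentially lose expressive power for node classification,'' ICLR, 2020.
\bibitem{wu} X. Wu, A. Ajorlou, Z. Wu, and A. Jadbabaie, ``Demystifying oversmoothing in attention-based graph neural networks,'' NeurIPS, 2023.
\bibitem{hnd} Z. Zhou, M. Zhou, X. Lin, X. Qi, and G. Yan, ``Hypergraph neural diffusion: A PDE-inspired framework for hypergraph message passing,'' arXiv:2604.10955, 2026.
\bibitem{pairnorm} L. Zhao and L. Akoglu, ``PairNorm: Tackling oversmoothing in GNNs,'' ICLR, 2020.
\bibitem{scholkemper} M. Scholkemper, X. Wu, A. Jadbabaie, and M. T. Schaub, ``Residual connections and normalization can provably prevent oversmoothing in GNNs,'' ICLR, 2025.
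\bibitem{zhang} K. Zhang, P. Deidda, D. Higham, and F. Tudisco, ``Are we measuring oversmoothing in graph neural networks correctly?'' ICLR, 2026.
\bibitem{digiovanni} F. Di Giovanni, J. Rowbottom, B. P. Chamberlain, T. Markovich, and M. M. Bronstein, ``Understanding convolution on graphs via energies,'' arXiv:2206.10991.
\bibitem{lin} Z. Lin, J.-L. Thiffeault, and C. R. Doering, ``Optimal stirring strategies for passive scalar mixing,'' \emph{J. Fluid Mech.}, vol. 675, 2011.
\bibitem{imry} Y. Imry and S.-K. Ma, ``Random-field instability of the ordered state of continuous symmetry,'' \emph{Phys. Rev. Lett.}, vol. 35, 1975.
\bibitem{leighton} T. Leighton and P. Shor, ``Tight bounds for minimax grid matching with applications to the average case analysis of algorithms,'' \emph{Combinatorica}, vol. 9, 1989.
\bibitem{ding} J. Ding and M. Wirth, ``Correlation length of the two-dimensional random field Ising model via greedy lattice animal,'' \emph{Duke Math. J.}, vol. 172, 2023. Numbering follows arXiv:2011.08768.
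\bibitem{bobkov} S. Bobkov, C. Houdr\'e, and P. Tetali, ``$\lambda_\infty$, vertex isoperimetry and concentration,'' \emph{Combinatorica}, vol. 20, 2000.
\bibitem{hein} M. Hein, S. Setzer, L. Jost, and S. S. Rangapuram, ``The total variation on hypergraphs: Learning on hypergraphs revisited,'' NeurIPS, 2013.
\bibitem{bungert} L. Bungert and M. Burger, ``Asymptotic profiles of nonlinear homogeneous evolution equations of gradient flow type,'' \emph{J. Evol. Equ.}, vol. 20, 2020.
\bibitem{elboim} D. Elboim, Y. Peres, and R. Peretz, ``The edge-averaging process on graphs with random initial opinions,'' arXiv:2504.19942, 2025.
\bibitem{vershynin} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\bibitem{latala} R. Lata{\l}a, ``On the equivalence between geometric and arithmetic means for log-concave measures,'' in \emph{Convex Geometric Analysis}, MSRI Publ. 34, 1999.
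\bibitem{davidson} K. R. Davidson and S. J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol. 1, 2001.
\bibitem{brezis} H. Brezis, \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\end{thebibliography}

\appendices
\section{Proof of Theorem~\ref{thm:barrier}}\label{app:barrier}
Since $y\to0$, we have $Z_0=G^\top\int_0^\infty AGy\,dt$. The operator $(L^+)^{1/2}G^\top$ has norm one. Also $\|AGy\|^2\le R\|y\|^2$, because $A^2\preceq A$. Therefore
\begin{equation}\label{eq:budget}
\sqrt H\,\|Z_0\|\le\int_0^\infty\sqrt R\,\|y\|\,dt .
\end{equation}
By~\eqref{eq:rescale}, $\int R\|y\|=\|Z_0\|$ and $\int R\|y\|^2=\|Z_0\|^2/2$.

Let $U=\{t:R(t)\le4/H\}$. Outside $U$ we have $\sqrt R\le R\sqrt H/2$, so this part of the integral in~\eqref{eq:budget} is at most $\sqrt H\|Z_0\|/2$. By Cauchy--Schwarz, the part over $U$ is at most $\sqrt{|U|/2}\,\|Z_0\|$. Hence $|U|\ge H/2$. On $U$ we have $\Lambda\le R/a_{\min}\le4/(a_{\min}H)$.

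For a Gaussian input, $Q=\ip{Z_0}{L^+Z_0}/(d(n-1)\rho)$ has the form $\sum_ic_i\gamma_i^2$, with independent standard normal $\gamma_i$, $c_i\ge0$ and $\sum_ic_i=1$. For $u,\eta>0$,
\[
\mathbb P(Q\le\eta)\le e^{u\eta}\prod_i(1+2uc_i)^{-1/2}\le e^{u\eta}(2u)^{-1/2}.
\]
Taking $u=1/(2\eta)$ gives the bound $\sqrt{e\eta}$. The variable $H$ is independent of $\|Z_0\|$, and $\|Z_0\|^2\le2d(n-1)$ with probability at least $1/2$. Thus
\[
\mathbb P(H<\theta\rho)\le2\,\mathbb P(Q\le2\theta)\le5\sqrt\theta .
\]
\hfill$\square$

\section{Proof of Theorem~\ref{thm:threshold}}\label{app:threshold}
From here on, $c$ and $C$ denote positive constants that depend only on $\Delta$ and $\varepsilon$.

\subsection{Class Coordinates}
Rescale time and amplitude by $x(t)=e^ty(\Delta t)$, so that $\dot x=x-\Delta Bx$. For $v\in C_i$, write $x_v=z_i+b_v$, where $z_i$ is the class mean. Then $\sum_iz_i=0$, and $z(0)$ has the law of $g/\sqrt q$.

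For $v\in C_i$ and $j\sim i$, let $a_{vj}$ be the attention of $v$ to $C_i\cup C_j$. The mean of $x$ on this hyperedge is $m_{ij}=(z_i+z_j)/2$. Put
\[
\alpha_{ij}=\avg_{v\in C_i}a_{vj},\qquad p_{ij}=\avg_{v\in C_i}a_{vj}b_v,\qquad
J_{ij}=\avg_{v\in C_i}a_{vj}(x_v-m_{ij})=p_{ij}+\tfrac12\alpha_{ij}(z_i-z_j).
\]
The normalization of attention gives $\sum_j\alpha_{ij}=1$ and $\sum_jp_{ij}=0$. By the definition of $G$,
\[
(\Delta Bx)_v=\sum_{j\sim i}\big[a_{vj}(x_v-m_{ij})-\tfrac12(J_{ij}+J_{ji})\big].
\]
Averaging over $C_i$, and then subtracting the average, yields
\begin{align}
\dot z_i&=z_i-\tfrac12\sum_{j\sim i}(J_{ij}-J_{ji})
=z_i+\tfrac14\sum_{j\sim i}(\alpha_{ij}+\alpha_{ji})(z_j-z_i)+\tfrac12\sum_{k\sim i}p_{ki},\label{eq:z}\\
\dot b_v&=\tfrac12\sum_{j\sim i}(a_{vj}-\alpha_{ij})z_j,\qquad\text{so that}\qquad|\dot b_v|\le\|z\|_\infty .\label{eq:b}
\end{align}
Since $|\mathcal E|=\Delta M/2$, for $e=C_i\cup C_j$ and a unit vector $\xi\in\R^d$ we have
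\begin{equation}\label{eq:local}
\frac{d|\mathcal E|}{s}\,\xi^\top T_e\xi=\frac{nd}{\|x\|^2}\avg_{v\in e}\ip{x_v-m_{ij}}{\xi}^2 .
\end{equation}

\subsection{Part (i)}
Suppose the trajectory is $K$-uniform. By~\eqref{eq:local} and Cauchy--Schwarz, $|J_{ij}|\le\sqrt{2K/(nd)}\,\|x\|$. Since $\Lambda\ge1/K$ and $a_{\min}=\varepsilon/\Delta$, equation~\eqref{eq:rescale} gives $e^{-t}\|x(t)\|\le e^{-\varepsilon t/K}\|Z_0\|$. Integrating~\eqref{eq:z}, we obtain
\[
z_i(0)=\sum_{j\sim i}\frac12\int_0^\infty e^{-t}(J_{ij}-J_{ji})\,dt .
\]
The summands form a flow as in~\eqref{eq:flow}, so
\[
\|z(0)\|_*\le\frac{\sqrt2K^{3/2}}{\varepsilon}\cdot\frac{\|Z_0\|}{\sqrt{nd}} .
\]
This condition does not involve the schedule. The hypothesis forces $w\to\infty$ and hence $nd\to\infty$, so $\|Z_0\|\le2\sqrt{nd}$ w.h.p. By (G3), the condition has probability at most $CK^{3/2}\sqrt q/w+o(1)$, which tends to zero.

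\subsection{A Criterion for Retention}
Call the input \emph{$\eta$-good} if $\|z(0)\|_*\le\eta$ and, for all $i$ and all unit $\xi$,
\[
\Big|\big(\avg_{v\in C_i}\ip{b_v(0)}\xi^2\big)^{1/2}-1\Big|\le\eta,\qquad\avg_{v\in C_i}|\ip{b_v(0)}\xi|\ge\frac34 .
\]

\begin{lemma}\label{lem:good}
Fix $\eta\in(0,1/8]$.
\begin{enumerate}
\item[(a)] If $q/w^2\to\infty$, the input is $\eta$-good w.h.p.
\item[(b)] Suppose that the input is $\eta$-good, $\|z\|_\infty\le\eta$ on $[0,T]$, and $\int_0^T\|z\|_\infty\le\eta$. Then on $[0,T]$ we have $\big|\|x\|/\sqrt{nd}-1\big|\le3\eta$ and
\begin{equation}\label{eq:reservoir}
\tfrac12<\avg_{v\in C_i}|\ip{b_v}\xi|<2\qquad\text{for all $i$ and all unit }\xi .
\end{equation}
If also $T=\infty$, $z(t)\to0$, and $\eta$ is small enough in terms of $\delta$, the trajectory is $\delta$-retentive.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Markov's inequality gives $\|z(0)\|_*\le\eta$ w.h.p. Since $\|g\|_\infty\le\Delta\|g\|_*$, we have
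\begin{equation}\label{eq:wlow}
w^2\ge c(d+\log M).
\end{equation}
Thus $d+\log M=o(q)$. The rows of $X_0$ in one class form a $q\times d$ Gaussian matrix. Its singular values lie within $\sqrt d+t$ of $\sqrt q$, except with probability $2e^{-t^2/2}$~\cite{davidson}. So w.h.p.\ they equal $(1+o(1))\sqrt q$ in all classes.

For fixed $\xi$, the class average of $|\ip{X_{0,v}}\xi|$ is a $q^{-1/2}$-Lipschitz function of $X_0$ with mean $\sqrt{2/\pi}>0.79$. On the preceding event it is $2$-Lipschitz in $\xi$. By (G1) and a net of $e^{Cd}$ unit vectors, w.h.p.\ it exceeds $0.77$ for all classes and all $\xi$. Finally, by (G1), all class means of $X_0$ have norm $o(1)$ w.h.p. Subtracting them changes both averages by $o(1)$.

(b) By~\eqref{eq:b}, the rows $b_v(t)$, $x_v(t)$ and $x_v(t)-m_{ij}(t)$ lie within $\eta$, $2\eta$ and $2\eta$ of $b_v(0)$, respectively. This gives~\eqref{eq:reservoir} and the bound on $\|x\|$. It also shows that~\eqref{eq:local} equals $1+O(\eta)$ and that $x/\|x\|$ moves by $O(\eta)$. Since $Lb=b$, the condition $z\to0$ gives $\Lambda\to1$, and hence $\mathcal E_\phi\to\tau/2$.
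\end{proof}

\subsection{Part (ii)}
Take an $\eta$-good input with $\eta$ small. Let $F^0$ be an optimal flow for $z(0)$, and note that $\|z(0)\|_\infty\le\Delta\eta$. We arrange that $z(t)=(1-t)z(0)$ and $\alpha_{ij}=1/\Delta$ on $[0,1]$. By~\eqref{eq:z}, this requires
\[
\sum_{k\sim i}p_{ki}=\sum_{j\sim i}F_{ij}(t),\qquad F_{ij}(t):=-2(2-t)F^0_{ij}+\frac{z_i(t)-z_j(t)}\Delta .
\]
Here $|F_{ij}|\le6\eta$. Start from $p=0$. For each edge $ij$, choose a common neighbor $k$, add $F_{ij}$ to $p_{ki}$, and add $F_{ji}$ to $p_{kj}$. The resulting targets meet the requirement, and satisfy $\sum_ip_{ki}=0$ and $|p_{ki}|\le6\Delta\eta$.

Suppose $b$ satisfies~\eqref{eq:reservoir}. The convex set $\{\avg_{v\in C_k}u_vb_v:|u_v|\le1\}$ has support function $\avg_v|\ip{b_v}\xi|$, so it contains the ball of radius $1/2$. Subtracting the mean of $u$ does not change $\avg_vu_vb_v$. Hence there are numbers $u_{vi}$, for $v\in C_k$ and $i\sim k$, with
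\[
\avg_vu_{vi}=0,\qquad\avg_vu_{vi}b_v=p_{ki},\qquad|u_{vi}|<25\Delta\eta .
\]
The linear constraints have full rank and the inequality is strict, so $u$ can be chosen continuously near each $(t,b)$. The solution sets are convex, so a partition of unity gives a global continuous choice. Set
\[
a_{vi}=\frac1\Delta+u_{vi}-\frac1\Delta\sum_{j\sim k}u_{vj}.
\]
For small $\eta$ this is admissible, and it has the required $\alpha$ and $p$.

Peano's theorem now gives a solution $b$ of~\eqref{eq:b}. Each row stays within $\Delta\eta$ of its initial value, so~\eqref{eq:reservoir} persists with a margin and the solution extends to $[0,1]$. This defines a schedule with $z(1)=0$. For $t>1$ use $a_{vi}=1/\Delta$, which keeps $z=0$. Lemma~\ref{lem:good}, applied with $\Delta\eta$, completes the proof.\hfill$\square$

\section{Proof of Theorem~\ref{thm:tori}}\label{app:tori}
\emph{The ring.} Testing~\eqref{eq:flow} against the indicator of half the ring times a unit vector gives $w\ge c\sqrt{dM}$.

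For $1\le\ell\le M$, cut the ring into $\ell$ arcs of at most $2M/\ell$ vertices, and let $P_\ell$ average over each arc. Partial sums along the arcs form a flow for $g-P_\ell g=\tilde g-P_\ell\tilde g$. On each arc, this flow is at most twice the largest partial sum of $\tilde g$. Doob's inequality in $L^{12}$, summed over the arcs, gives
\begin{equation}\label{eq:arcs}
\E\|g-P_\ell g\|_*\le C\ell^{1/12}\sqrt{dM/\ell}.
\end{equation}
The case $\ell=1$ gives $w\le C\sqrt{dM}$.

\emph{Dimension at least three.} The lower bound is~\eqref{eq:wlow}. For the upper bound, use the flow $F_{ij}=(L_\Gamma^+g)_i-(L_\Gamma^+g)_j$. Each $F_{ij}$ is Gaussian with covariance $\sigma_{ij}^2I$, and $\sum_{ij}\sigma_{ij}^2=\tr L_\Gamma^+$. The eigenvalue of $L_\Gamma$ at frequency $k\in(-m/2,m/2]^D$ has order $|k|^2/m^2$. Translation invariance therefore gives
\[
\sigma_{ij}^2\le\frac{\tr L_\Gamma^+}M\le Cm^{2-D}\sum_{k\ne0}|k|^{-2}\le C .
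\]
By (G1) and a union bound, $w\le C(\sqrt d+\sqrt{\log M})$.

\emph{Dimension two.} Since $w_1\le w_d\le dw_1$, we may take $d=1$. Write $g(S)=\sum_{i\in S}g_i$, and let $\partial S$ be the edge boundary in $\Gamma$. The coarea formula gives
\[
\|g\|_*=\max_{0<|S|\le M/2}\frac{|g(S)|}{|\partial S|}.
\]
By~\cite[Theorem~1.6, Proposition~2.2 and Eq.~(11)]{ding}, for a square $Q\subset\mathbb Z^2$ of side of order $m$,
\begin{equation}\label{eq:dw}
\E\max_{\emptyset\ne S\subset Q}\frac{|\tilde g(S)|}{|\partial_{\mathbb Z^2}S|}\asymp(\log m)^{3/4}.
\end{equation}
These results are stated for connected sets. The maximum is the same, because sums and boundaries add over components.

For $|S|\le M/2$, the size $|\partial S|$ is comparable to the nearest-neighbor boundary on the torus, which is at least $c\sqrt{|S|}$. Cutting the torus open adds at most two boundary edges for each row or column that meets $S$. A partly filled line already contains two boundary edges, and there are at most $2|S|/m\le C|\partial S|$ full lines. Hence $|\partial S|\asymp|\partial_{\mathbb Z^2}S|$.

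Replacing $\tilde g$ by $g$ changes each ratio by at most $Cm|\avg_i\tilde g_i|$, which has bounded mean. Apply~\eqref{eq:dw} to the whole square for the upper bound, and to a square of side at most $m/2$ for the lower bound.\hfill$\square$

\section{Proof of Theorem~\ref{thm:mlp}}\label{app:mlp}
We use the coordinates of Appendix~\ref{app:threshold}. Each of the three hypotheses implies $q/w^2\to\infty$.

\subsection{Dissipation of the Class Means}
Let $o_k=\max_{i,j\sim k}|z_i-z_j|$. Every edge lies in a triangle and $\sum_iz_i=0$, so
\begin{equation}\label{eq:tv}
\Delta^2\sum_ko_k\ge\TV(z)\ge\|z\|_\infty\ge\|z\|/\sqrt M .
\end{equation}
For $\gamma\in(0,\infty]$, put $\chi(o)=\min(1,\gamma o)$ and $\psi(o)=o\chi(o)$. When $\gamma=\infty$, we set $\chi\equiv1$, and the softmax of $\gamma\sigma$ means any distribution on the maximizers of $\sigma$.

\begin{lemma}\label{lem:diss}
There is $\vartheta>0$, depending only on $\Delta$, with the following property. Assume~\eqref{eq:reservoir}. For each $v\in C_k$, suppose that $a_{vi}=\varepsilon/\Delta+(1-\varepsilon)\pi_{vi}$, where $\pi_v$ is the softmax of $\gamma\sigma_v$ and
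\[
\sigma_{vi}=-\ip{b_v}{z_i}+\theta_{vi},\qquad\max_{i,j\sim k}|\theta_{vi}-\theta_{vj}|\le\vartheta o_k .
\]
Then $\frac12\frac d{dt}\|z\|^2\le\|z\|^2-c\sum_k\psi(o_k)$.
\end{lemma}

\begin{proof}
The terms of~\eqref{eq:z} that contain $\alpha$ are dissipative. Since $b$ has zero class means,
\[
\frac12\frac d{dt}\|z\|^2\le\|z\|^2-\frac{1-\varepsilon}2\sum_k\avg_{v\in C_k}W_v,\qquad
W_v=\sum_{i\sim k}\Big(\pi_{vi}-\frac1\Delta\Big)(\sigma_{vi}-\theta_{vi}).
\]
If $o_k=0$, then $W_v=0$. Otherwise write the oscillation of $\sigma_v$ as $o=t_vo_k$, and put $c_1=1/(2\Delta^2)$. Then
\[
\sum_i\Big(\pi_{vi}-\frac1\Delta\Big)\sigma_{vi}=\frac1\Delta\sum_{i<j}(\pi_{vi}-\pi_{vj})(\sigma_{vi}-\sigma_{vj})\ge c_1\psi(o),\qquad
\sum_i\Big|\pi_{vi}-\frac1\Delta\Big|\le\Delta\chi(o).
\]
Both follow from $\max\pi_v-\min\pi_v=(1-e^{-\gamma o})\max\pi_v$ for finite $\gamma$, and are immediate for $\gamma=\infty$. Thus $W_v\ge(c_1o-\Delta\vartheta o_k)\chi(o)$.

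Take $\vartheta=c_1/(64\Delta)$. Considering $t_v\ge1$ and $t_v<1$ separately, we get
\[
W_v\ge\tfrac12c_1\psi(t_vo_k)-\tfrac1{64}c_1\psi(o_k).
\]
Moreover, $\psi(to_k)\ge\min(t,t^2)\psi(o_k)\ge(t/4-1/64)\psi(o_k)$. Applying~\eqref{eq:reservoir} to a pair that attains $o_k$ gives $\avg_vt_v\ge1/2-\vartheta\ge1/4$. Hence $\avg_vW_v\ge c_1\psi(o_k)/128$.
\end{proof}

\subsection{The Hard-Attention Flow}
Define
\[
\Phi(x)=\frac\Delta2\max_{A\text{ admissible}}\ip{Gx}{AGx}.
\]
This function is convex and even. The maximizing matrices form a convex set, so $\partial\Phi(x)$ consists of the vectors $\Delta G^\top AGx$ with $A$ a maximizer. For such an $A$, a node $v\in C_k$ places all its attention above the floor on indices $i$ that maximize
\begin{equation}\label{eq:expand}
|x_v-m_{ki}|^2=|b_v|^2+\ip{b_v}{z_k}-\ip{b_v}{z_i}+\tfrac14|z_k-z_i|^2 .
\end{equation}
The last term varies with $i$ by at most $\|z\|_\infty o_k$.

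By~\cite{brezis}, the inclusion $\dot x\in x-\partial\Phi(x)$ with $x(0)=Z_0$ has a unique locally Lipschitz solution. In this subsection and the next, $x$ denotes this solution. It satisfies~\eqref{eq:z} and~\eqref{eq:b} almost everywhere. Monotonicity of $\partial\Phi$ makes $x(t)$ an $e^t$-Lipschitz function of $X_0$, and evenness makes it odd. Thus $z(t)$ is centered and $e^tq^{-1/2}$-Lipschitz. By (G1) and (G2), every seminorm $\N$ satisfies
\begin{equation}\label{eq:compare}
\E\int_0^1\N(z(t))\,dt\le\frac C{\sqrt q}\,\E\N(g).
\end{equation}

In particular, $\int_0^1\|z\|_\infty\to0$ in probability, as does $\|z(0)\|_\infty$. By Lemma~\ref{lem:good}(a) and~\eqref{eq:b}, the bound~\eqref{eq:reservoir} then holds on $[0,1]$ w.h.p. It gives $|p_{ki}|\le2$, so $\|\dot z\|_\infty\le C(1+\|z\|_\infty)$. A rise of $\|z\|_\infty$ from $\eta/2$ to $\eta\le1$ would therefore add at least $c\eta^2$ to its integral. Hence, for each fixed small $\eta$, w.h.p.
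\begin{equation}\label{eq:event}
\text{the input is $\eta$-good and }\sup_{t\le1}\|z(t)\|_\infty\le\eta .
\end{equation}
Fix $\eta\le\vartheta/4$ so small that Lemma~\ref{lem:good}(b) gives $\delta$-retention when applied with $2\eta$. We work on the event~\eqref{eq:event}.

\subsection{Extinction by Time One}
We claim that $z(1)=0$ w.h.p. Put $\nu(t)=e^{-t}\|z(t)\|$, so that $\nu(0)\le\sqrt M$. By Lemma~\ref{lem:diss} with $\gamma=\infty$ and by~\eqref{eq:tv}, the function $\nu$ is nonincreasing on $[0,1]$. Almost everywhere on the set where it is positive,
\begin{equation}\label{eq:nu}
\dot\nu\le-c\,\frac{\TV(z)}{\|z\|}\le-\frac c{\sqrt M}.
\end{equation}
We may assume that $z\ne0$ throughout $[0,1]$, since otherwise the claim holds. In cases (a) and (b), it suffices by~\eqref{eq:nu} to show that $\sqrt M\,\nu(1/2)\to0$ in probability.

\emph{Case (a).} By~\eqref{eq:flow}, $\|z\|^2\le\|z\|_*\TV(z)$. So $\dot\nu\le-c\nu/\|z\|_*$, and Jensen's inequality gives
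\[
\nu(1/2)\le\sqrt M\exp\Big(-c\Big/\!\int_0^1\|z\|_*\,dt\Big).
\]
By~\eqref{eq:compare}, $\log M\int_0^1\|z\|_*\to0$ in probability, which suffices.

\emph{Case (b).} Let $\ell$ range over the powers of two in $[1,M]$, and define
\[
\N(z)=M^{-2/3}\|z\|+\sum_\ell\Big(\ell^{-2/3}\|P_\ell z\|+\ell^{1/3}M^{-1/2}\|z-P_\ell z\|_*\Big).
\]
From $\E\|P_\ell g\|\le\sqrt{d\ell}$ and~\eqref{eq:arcs}, we get $\E\N(g)\le C\sqrt d$.

Given $z\ne0$, choose the largest $\ell$ with $\ell^{2/3}\N(z)\le\|z\|/2$. If there is none, take $\ell=1$, for which $P_1z=0$. In either case $\|P_\ell z\|\le\|z\|/2$. Maximality of $\ell$ and the first term of $\N$ give $\ell\ge c(\|z\|/\N(z))^{3/2}$. Also,
\[
\tfrac34\|z\|^2\le\ip{z-P_\ell z}z\le\sqrt M\,\ell^{-1/3}\N(z)\TV(z).
\]
So~\eqref{eq:nu} yields $\dot\nu\le-cM^{-1/2}(\nu/\N(z))^{3/2}$. Integrating the resulting inequality for $\nu^{-1/2}$ and applying Jensen's inequality, we obtain
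\[
\sqrt M\,\nu(1/2)\le C\Big(\sqrt M\int_0^1\N(z)\,dt\Big)^3 .
\]
By~\eqref{eq:compare}, the expression in parentheses has mean at most $C\sqrt{dM/q}$. This tends to zero by Theorem~\ref{thm:tori}.

\emph{Case (c).} Let $\mu=\|z\|_\infty$, and consider a time at which $\mu$ and $z$ are differentiable and~\eqref{eq:z} holds. After changing the sign of $x$ if necessary, $S=\{i:z_i=\mu\}$ is nonempty. We have $\dot z_i=\dot\mu$ for all $i\in S$, because $\mu-z_i$ attains its minimum at this time.

Sum~\eqref{eq:z} over $S$. The terms containing $\alpha$ are nonpositive. If all or none of the neighbors of $k$ lie in $S$, then $\sum_{i\in S,\,i\sim k}p_{ki}=0$. For any other $k$, a node $v\in C_k$ with $b_v<-\mu$ has all its maximizers in $S$, and a node with $b_v>\mu$ has none in $S$. By~\eqref{eq:reservoir},
\[
\sum_{i\in S,\,i\sim k}p_{ki}\le(1-\varepsilon)\Big(\mu-\tfrac12\avg_{v\in C_k}|b_v|\Big)\le-c .
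\]
There are at least $|\partial S|/\Delta^2$ such $k$, because every edge lies in a triangle. With $h=|\partial S|/|S|$, we conclude that $\dot\mu\le\mu-ch$.

Let $r=\min(m,\lfloor1/(4Dh)\rfloor+1)$. Any shift in $\{0,\dots,r-1\}^D$ moves at most $D(r-1)|\partial S|\le|S|/4$ points of $S$ out of $S$. So some cube of side $r$ has at least three quarters of its points in $S$. The average of $z$ on this cube is at least $\mu/2$. As $z$ has mean zero, $r<m$, and hence $r\ge1/(4Dh)$.

Define $\N(z)=\max_Q|z(Q)|/\sqrt{|Q|}$, the maximum being over all cubes. There are at most $M^2$ cubes, so $\E\N(g)\le C\sqrt{\log M}$. Since $D\ge3$, we have $\mu/2\le\N(z)r^{-3/2}$, and therefore $h\ge c(\mu/\N(z))^{2/3}$. It follows that
\[
\frac d{dt}(e^{-t}\mu)^{1/3}\le-c\,\N(z)^{-2/3}.
\]
By Jensen's inequality,~\eqref{eq:wlow} and~\eqref{eq:compare}, the integral of the right side over $[0,1]$ is less than $-1$, outside an event of vanishing probability. This contradicts $\mu(0)\le1$ and proves the claim.

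\subsection{Finite Temperature}
Fix $(\Gamma,q,d)$ and an input for which the hard flow, now written $\bar x$, satisfies~\eqref{eq:event} and has zero class means at time one. Let $x$ be the rescaled trajectory for the score~\eqref{eq:score}. We show that it is $\delta$-retentive for all large $\beta$. Primed constants may depend on the instance and the input, but not on $\beta$.

By~\eqref{eq:rescale} and regularity, $X_v-X_e=\kappa(x_v-m_{ki})$ for $e=C_k\cup C_i$, where $\kappa=\sqrt s/\|x\|$. Since $s$ is bounded, these vectors lie in the ball of radius $\beta$ when $\beta$ is large. On that ball, $f-|\cdot|^2$ is $\beta^{-1}$-Lipschitz and vanishes at zero.

\emph{The interval $[0,1]$.} Here $e^{-\Delta}\|Z_0\|\le\|x\|\le e\|Z_0\|$, so $\kappa$ is bounded above and below independently of $\beta$. The softmax average of $f$ is within $(\log\Delta)/\beta$ of its maximum. Hence $\frac\Delta2\ip x{Bx}\ge\Phi(x)-C'/\beta$, and
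\[
\Phi(\bar x)\ge\tfrac\Delta2\ip{\bar x}{B\bar x}\ge\Phi(x)+\ip{\Delta Bx}{\bar x-x}-C'/\beta .
\]
Adding the subgradient inequality at $\bar x$ gives
\[
\tfrac12\tfrac d{dt}\|x-\bar x\|^2\le\|x-\bar x\|^2+C'/\beta .
\]
Thus $x\to\bar x$ uniformly on $[0,1]$ as $\beta\to\infty$. In particular, $z(1)\to0$.

\emph{Later times.} Let $[0,T)$ be the maximal interval on which $\|z(t)\|_\infty<2\eta$ and $\int_0^t\|z\|_\infty<2\eta$. For large $\beta$ we have $T>1$. On this interval, Lemma~\ref{lem:good}(b) gives~\eqref{eq:reservoir} and $\kappa\ge c'$.

By~\eqref{eq:expand}, the attention has the form in Lemma~\ref{lem:diss} with $\gamma=\beta\kappa^2$. The oscillation of $\theta_v$ is at most $(2\eta+1/(2\beta\kappa))o_k$, which is at most $\vartheta o_k$ for large $\beta$. By~\eqref{eq:tv}, $\max_ko_k\ge c'\|z\|$. Therefore
\[
\tfrac12\tfrac d{dt}\|z\|^2\le\|z\|^2-c''\min\big(\|z\|,\beta\|z\|^2\big).
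\]
The right side is at most $-\|z\|^2$ when $\|z\|\le c''/2$ and $\beta\ge2/c''$. So, for large $\beta$,
\[
\|z(t)\|\le e^{-(t-1)}\|z(1)\|\qquad\text{on }[1,T).
\]
Both quantities in the definition of $T$ then stay below $3\eta/2$. Hence $T=\infty$ and $z\to0$, and Lemma~\ref{lem:good}(b) gives $\delta$-retention.

Finally, by Fatou's lemma, the lower limit of the probability of $\delta$-retention as $\beta\to\infty$ is at least the probability of the event fixed at the start of this subsection. Choose $\beta_0$ so that the loss is at most $1/q$ for all $\beta\ge\beta_0$. This choice does not depend on the input.\hfill$\square$

\section{Proof of Corollary~\ref{cor:ring}}\label{app:ring}
On blow-ups of the ring, $\lambda_2\asymp M^{-2}$ and $n=qM$, so $n\lambda_2\asymp q/M$. On any hypergraph, $\rho\ge1/(n\lambda_2)$. Thus $\rho\to\infty$ in part (i), while $a_{\min}$ is bounded below. Theorem~\ref{thm:barrier} with $\theta=\rho^{-1/2}$ gives $\inf_t\Lambda\le4/(a_{\min}\sqrt\rho)$ for all schedules, w.h.p. Part (ii) follows from Theorems~\ref{thm:tori} and~\ref{thm:mlp}(b), since $1/(1+\delta)\ge1-\delta$.\hfill$\square$

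\end{document}
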